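# A short proof of finite termination of the dual Newton method for convex best $C^1$ interpolation and smoothing

Claude

*Autonomous unpublished manuscript*

**Summary.** The convex cubic $C^1$ interpolant with least mean square second derivative can be computed from an unconstrained dual program. H. Qi and L. Qi proved that Newton's method for this program terminates finitely when started near a solution that satisfies a nondegeneracy condition. Their proof determines the generalized Hessian entry by entry and then invokes a quadratic convergence theorem. We give a self-contained proof that needs neither step. The quadratic form of each Newton matrix is a sum of nonnegative terms, and the first nonzero coordinate of a vector makes one of them positive. Under the same hypotheses, one Newton step reaches the solution. For convex smoothing, the argument gives local one-step termination with no nondegeneracy condition.

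*Mathematics Subject Classification (2020):* 41A29, 65D07, 49J52, 90C25

## 1 Introduction

Let $n\ge 2$, and consider points $(x_i,y_i)$ with $x_0<x_1<\dots<x_n$. Put $h_i:=x_i-x_{i-1}$ and $\tau_i:=(y_i-y_{i-1})/h_i$, and suppose that $\tau_1\le\dots\le\tau_n$. A cubic $C^1$ spline $s$ on this grid that passes through the points is fixed by its slopes $m_i=s'(x_i)$. Convex best $C^1$ interpolation is the problem

$$
\min \int_{x_0}^{x_n}s''(x)^2\,dx\quad\text{s.t.}\quad 2m_{i-1}+m_i\le 3\tau_i\le m_{i-1}+2m_i,\quad i=1,\dots,n, \tag{1}
$$

in which the constraints express the convexity of $s$.

Burmeister, Hess and Schmidt [1] derived an unconstrained dual of (1); see also [2,8]. To state it, cover the plane by four closed convex sectors, each carrying a nonnegative quadratic form:

$$
\begin{aligned}
C_1&:=\{a\le0,\ b\le0\}, & q_1(a,b)&:=a^2+ab+b^2,\\
C_2&:=\{a\ge0,\ a+2b\le0\}, & q_2(a,b)&:=(\tfrac12a+b)^2,\\
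C_3&:=\{b\ge0,\ 2a+b\le0\}, & q_3(a,b)&:=(a+\tfrac12b)^2,\\
C_4&:=\{a+2b\ge0,\ 2a+b\ge0\},\quad & q_4(a,b)&:=0.
\end{aligned} \tag{2}
$$

Set $q:=q_j$ on $C_j$. Values and gradients agree along common boundary rays, so $q$ is continuously differentiable and $\nabla q=\nabla q_j$ on all of $C_j$.

Throughout, every vector $p=(p_1,\dots,p_{n-1})\in\mathbb R^{n-1}$ is extended by $p_0=p_n=0$. Up to a constant factor, the dual program is

$$
\min_{p\in\mathbb R^{n-1}}\ Q(p)+d^Tp,\qquad Q(p):=\sum_{i=1}^n h_i\,q(p_i,p_{i-1}),\qquad d_i:=12(\tau_{i+1}-\tau_i). \tag{3}
$$

With $F:=\nabla Q$, its optimality condition is the piecewise linear system

$$
F(p)+d=0. \tag{4}
$$

Schmidt and his collaborators observed that Newton's method usually solves (4) in a few steps. H. Qi and L. Qi [5, Theorem 3.3] explained this by proving finite termination from all starting points near a solution $p^*$ that satisfies the nondegeneracy condition

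$$
(p_i^*,p_{i-1}^*)\in W:=\{(a,b):\ 2a+b<0\ \text{ or }\ a+2b<0\},\qquad i=1,\dots,n. \tag{5}
$$

Note that $W=\mathbb R^2\setminus C_4$. Most of their work lies in [5, Lemma 3.2]. There, consecutive rows of the generalized Hessian are computed through four cases and further subcases, a restriction on adjacent diagonal entries is extracted, and this restriction is used to bound the quadratic form below by a sum of squares. The convergence theorem of Kojima and Shindo [4] then brings the iterates into a piece containing $p^*$.

The aim of this note is a shorter proof of that theorem. We keep the Hessian as a sum over the grid intervals, which is how (3) presents it. Each summand is then nonnegative from the outset, and it suffices to find a single positive one. No matrix entry has to be computed, and no convergence theorem is needed. The same argument shows that the counterpart of (5) can be deleted from the smoothing theorem [5, Theorem 4.1].

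The closest later work known to us is that of H. Qi and X. Yang [6], who characterize positive definiteness of the generalized Hessian of (3) and give conditions for coercivity. Only the abstract of [6] was available to us. Our comparison of proofs is therefore with [5], and we claim no novelty for the nonsingularity conditions of Section 3 themselves.

Section 2 describes the Newton method for piecewise linear systems. Section 3 proves the theorem of Qi and Qi, Section 4 treats smoothing, and Section 5 concludes.

## 2 The Newton method for piecewise linear equations

Let $\mathbb R^m$ be covered by finitely many closed convex sets $U_\sigma$, called *pieces*, and let $G:\mathbb R^m\to\mathbb R^m$ satisfy $G(p)=V_\sigma p+c_\sigma$ on $U_\sigma$. The Newton method of [4] for $G(p)=0$ chooses any piece $U_\sigma$ containing $p^k$ and sets

$$
p^{k+1}=p^k-V_\sigma^{-1}G(p^k). \tag{6}
$$

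In [5] the method is also written with a matrix from the B-differential $\partial_BG(p^k)$ of [7]. Here $\partial_BG(p)$ is the set of limits of Jacobians $\nabla G(x^r)$ along sequences $x^r\to p$ of points of differentiability. That version is covered by (6), because of the standard inclusion

$$
\partial_BG(p)\subseteq\{V_\sigma:\ p\in U_\sigma\}. \tag{7}
$$

For completeness we verify (7). Let $G$ be differentiable at $x$. The finitely many closed pieces containing $x$ cover a neighbourhood of $x$, so one of them, $U_\sigma$, has nonempty interior. Differentiation along the segments from $x$ into $U_\sigma$, whose directions span $\mathbb R^m$, gives $\nabla G(x)=V_\sigma$. Along a sequence $x^r\to p$ of such points some $\sigma$ occurs infinitely often, and then $p\in U_\sigma$ by closedness.

The following principle is well known; compare Fischer and Kanzow [3] and the end of the proof of [5, Theorem 3.3].

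**Lemma 2.1** *Let $G(p^*)=0$, and let $V_\sigma$ be nonsingular whenever $p^*\in U_\sigma$. Then, for all $p^0$ in a neighbourhood of $p^*$ and every choice of piece, the step (6) is defined and gives $p^1=p^*$.*

*Proof.* The pieces that miss $p^*$ have a closed union. Take its complement as the neighbourhood. Any piece $U_\sigma$ containing $p^0$ then contains $p^*$, so $V_\sigma$ is nonsingular and $G(p^0)=G(p^0)-G(p^*)=V_\sigma(p^0-p^*)$. Hence $p^1=p^*$. $\square$

## 3 Finite termination

A piece of $F$ is obtained by choosing one sector for each grid interval. For $\sigma\in\{1,2,3,4\}^n$ let

$$
U_\sigma:=\{p\in\mathbb R^{n-1}:\ (p_i,p_{i-1})\in C_{\sigma_i}\ \text{ for } i=1,\dots,n\},
$$

and let $V_\sigma$ be the symmetric matrix defined by

$$
\tfrac12\,z^TV_\sigma z=\sum_{i=1}^n h_i\,q_{\sigma_i}(z_i,z_{i-1}),\qquad z\in\mathbb R^{n-1}. \tag{8}
$$

The sets $U_\sigma$ are closed and convex, and they cover $\mathbb R^{n-1}$. Since $\nabla q=\nabla q_j$ on $C_j$, the chain rule gives $F(p)=V_\sigma p$ on $U_\sigma$. Thus Section 2 applies to $G:=F+d$.

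An example shows how (8) will be used.

**Example 3.1** For $n=5$ and $\sigma=(1,2,3,1,1)$, the matrix $V_\sigma$ is the one displayed in [5, (20)], which is not diagonally dominant. The sum (8) reads

$$
h_1z_1^2+h_2(\tfrac12z_2+z_1)^2+h_3(z_3+\tfrac12z_2)^2+h_4(z_4^2+z_4z_3+z_3^2)+h_5z_4^2 .
$$

If it vanishes, its terms, read from left to right, force $z_1,z_2,z_3,z_4$ to vanish in turn.

**Lemma 3.2** *If no entry of $\sigma$ equals $4$, then $V_\sigma$ is positive definite.*

*Proof.* Let $z\ne0$, and let $k$ be the first index with $z_k\ne0$, so that $z_{k-1}=0$. All terms of (8) are nonnegative, and $q_j(a,0)\ge\frac14a^2$ for $j=1,2,3$ by (2). Keeping only the $k$-th term gives

$$
\tfrac12\,z^TV_\sigma z\ \ge\ h_k\,q_{\sigma_k}(z_k,0)\ \ge\ \tfrac14h_kz_k^2\ >\ 0. \qquad\square
$$

We now obtain [5, Theorem 3.3], with one step in place of finitely many.

**Theorem 3.3** *Let $p^*$ be a solution of (4) that satisfies (5). If $p^0$ is sufficiently close to $p^*$, then the Newton method (6) for (4) is well defined and reaches $p^*$ in one step. In particular, every $V\in\partial_BF(p^0)$ is nonsingular, and*

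$$
p^0-V^{-1}\bigl(F(p^0)+d\bigr)=p^*.
$$

*Proof.* By (5), no pair $(p_i^*,p_{i-1}^*)$ lies in $C_4$. So if $p^*\in U_\sigma$, no entry of $\sigma$ equals $4$, and $V_\sigma$ is nonsingular by Lemma 3.2. Lemma 2.1 gives the first assertion, and (7) gives the second. $\square$

**Remarks** (i) Summing over intervals is customary for partially separable programs such as those in [8], and looking at the first nonzero coordinate is the usual argument for triangular systems. A chain of squares like that in Example 3.1 also appears in the final estimate [5, (41)]. There it is recovered from the matrix entries after the case analysis, whereas (8) is read directly from the objective.

(ii) Theorem 3.3 remains true if (5) fails for exactly one index. In that case, $p^*\in U_\sigma$ implies that at most one entry of $\sigma$ equals $4$. In the proof of Lemma 3.2, let $l$ be the last index with $z_l\ne0$. The term of (8) numbered $l+1$ is $h_{l+1}q_{\sigma_{l+1}}(0,z_l)$, which is positive unless $\sigma_{l+1}=4$. Since $k\ne l+1$, at least one of the terms numbered $k$ and $l+1$ is positive. So $V_\sigma$ is again positive definite.

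(iii) Two exceptional indices cannot be allowed in general. Take $n=4$, $x_i=i$ and $(y_0,\dots,y_4)=(0,0,1,6,12)$, so that $d=(12,48,12)$. Near $p^*=(24,-24,24)$ we have

$$
Q(p)=(p_2+\tfrac12p_1)^2+(\tfrac12p_3+p_2)^2 .
$$

Hence $F(p^*)=-d$, and (5) fails only for $i=1$ and $i=4$. At every point near $p^*$ the Jacobian of $F$ annihilates $(2,-1,2)$, so the step (6) is undefined.

## 4 Convex smoothing

In the smoothing problem the values $s(x_i)$ are free, and their deviations from the data are penalized. Given positive weights $w_i$, $r_i$ and $\ell$, one minimizes

$$
\sum_{i=1}^n\Bigl\{w_i\ell\int_{x_{i-1}}^{x_i}s''(x)^2\,dx+r_{i-1}\bigl(s(x_{i-1})-y_{i-1}\bigr)^2+r_i\bigl(s(x_i)-y_i\bigr)^2\Bigr\}
$$

over the convex cubic $C^1$ splines on the grid. The data need not be in convex position. Schmidt's dual program [9], with the sign convention of [5, (49)] and the symmetry $q(a,b)=q(b,a)$, is

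$$
\min_{u,v\in\mathbb R^{n-1}}\ \psi(u,v):=R(u,v)+\sum_{i=1}^n\gamma_i\,q(v_i,v_{i-1})+\sum_{i=1}^n\bigl\{y_{i-1}u_{i-1}-y_iu_i+\tau_i(v_{i-1}-v_i)\bigr\}, \tag{9}
$$

where $R$ is the quadratic form

$$
R(u,v):=\sum_{i=1}^n\bigl\{\alpha_i(h_iu_{i-1}+v_i-v_{i-1})^2+\beta_i(h_iu_i+v_i-v_{i-1})^2\bigr\} \tag{10}
$$

and

$$
\alpha_i:=\frac1{4r_{i-1}h_i^2},\qquad \beta_i:=\frac1{4r_ih_i^2},\qquad \gamma_i:=\frac{h_i}{12w_i\ell}.
$$

(In [5], the coefficient $\beta_i$ is printed with $r_{i-1}$ in the definition of the dual and with $r_i$ in the proof of Theorem 4.1. We use only its positivity, so both readings are covered.)

The mapping $\Psi:=\nabla\psi$ is affine on each piece $\mathbb R^{n-1}\times U_\sigma$. Its matrix there is the symmetric matrix $M_\sigma$ given by

$$
\tfrac12\begin{pmatrix}u\\v\end{pmatrix}^{T}M_\sigma\begin{pmatrix}u\\v\end{pmatrix}=R(u,v)+\sum_{i=1}^n\gamma_i\,q_{\sigma_i}(v_i,v_{i-1}). \tag{11}
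$$

In [5, Theorem 4.1], local finite termination is proved under the assumption that $(v_i^*,v_{i-1}^*)\in W$ for all $i$. This assumption is unnecessary, because $R$ alone is positive definite.

**Theorem 4.1** *Every $M_\sigma$ is positive definite, so the Newton step for $\Psi=0$ is defined at every point. If $(u^*,v^*)$ solves (9) and $(u^0,v^0)$ is sufficiently close to it, then one step reaches $(u^*,v^*)$. This holds for every choice of piece containing $(u^0,v^0)$, and hence for every matrix in $\partial_B\Psi(u^0,v^0)$.*

*Proof.* Let $(u,v)\ne0$, and let $k$ be the first index with $(u_k,v_k)\ne(0,0)$, so that $u_{k-1}=v_{k-1}=0$. The right side of (11) is at least the $k$-th term of (10), which is

$$
\alpha_kv_k^2+\beta_k(h_ku_k+v_k)^2>0 .
$$

Thus $M_\sigma$ is positive definite. Since $\Psi(u^*,v^*)=0$, Lemma 2.1 and (7) give the remaining assertions. $\square$

**Remark** The remark after [5, Theorem 4.1] suggests that the method may fail when the condition on $v^*$ is violated. Theorem 4.1 excludes failure through a singular matrix at any point, and it excludes any failure from a starting point near the solution.

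## 5 Conclusions

Local finite termination of the dual Newton method follows from two elementary facts. A Newton step with a nonsingular matrix is exact on any piece that contains the solution. The matrices in question are positive definite because the first nonzero coordinate of a vector produces a positive term in a sum of nonnegative terms. This proves the interpolation theorem of [5] under its original condition (5), and even with one exceptional index. It also proves the smoothing theorem with no such condition. The termination results, like those of [5], are local, and they make no assertion about distant starting points.
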